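# The Price of the Trace Safeguard: Gap-Free Worst-Case Complexity of Accelerated Subspace Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SSI+ class of Liu, Wen and Zhang accelerates subspace iteration by any intermediate step that does not lower the sum of the Ritz values. We ask how slow this safeguard allows a method to be, over all positive semidefinite matrices of order $m$ and norm one and all starts. We work in exact arithmetic with a constant block size $k$. The supremum of the sum of all Frobenius residual norms is exactly $\frac\pi2\big(\binom mk-1\big)$. It is approached by inexact solutions of the subproblem of the LMSVD algorithm. If no individual Ritz value may decrease, as in exact LMSVD, the supremum drops to $\frac\pi2k(m-k)$. Allowing losses of any fixed fraction of the gains restores the binomial constant. For $k\le m/2$ and $\epsilon$ below an absolute constant, we also determine, up to absolute factors, the worst-case number of iterations to reach residual $\epsilon$ under the trace safeguard and under the Ritz-value safeguard.

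**Keywords.** subspace iteration, dominant singular value decomposition, Ritz values, worst-case complexity

## 1 Introduction

Simultaneous subspace iteration (SSI) is a basic method for computing a dominant singular value decomposition. Given a real matrix $A$ with $m$ rows, it repeatedly multiplies a $k$-dimensional subspace by $B=AA^{\mathrm T}$. Each multiplication improves the objective of

$$\max_{X\in\mathbb R^{m\times k}}\ \Phi(X)=\mathbf{trace}(X^{\mathrm T}BX),\quad\text{s.t. } X^{\mathrm T}X=I.\tag{1}$$

The algorithm LMSVD of Liu, Wen and Zhang [14] precedes each multiplication by a solution of (1) within the span of a few stored blocks. Its analysis covers a larger class, SSI+, in which any intermediate step is accepted provided that $\Phi$ does not decrease. By [14, Theorem 3.1 and its proof], the residuals of every member tend to zero, with no spectral gap required. Section 3.4 of [14] points out that this permits inexact solution of the subproblem.

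That result is qualitative, and it treats all members alike. We ask what the safeguard guarantees quantitatively. *How long can an SSI+ method keep its residual above a tolerance, and can an admissible acceleration have a worse worst case than SSI itself?*

Existing analyses address different questions. The gap-free bounds of [12, 15] use a random start, and those of [2] depend on the initial distance to the dominant subspace. The rates in [16] for methods with longer memory are local. Riemannian gradient methods reach residual $\epsilon$ in $O(\epsilon^{-2})$ steps from any start [4], an exponent that is sharp for general nonconvex functions [5]. The Łojasiewicz inequality for (1) has matrix-dependent constants [13]. General semialgebraic bounds on gradient trajectories are uniform, but exponential in the dimension [6]. We know of no earlier matching upper and lower bounds for SSI+.

### 1.1 Contributions

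Let $K=\binom mk$, $L=\log(2+K\epsilon/\sqrt k)$ and $\|B\|_2=1$. We obtain the following worst cases. The last column holds up to absolute factors, for $k\le m/2$ and small $\epsilon$.

| Safeguard | Sum of residual norms | Iterations to residual $\epsilon$ |
|---|---|---|
| The trace does not decrease | $\frac\pi2(K-1)$ | $\min\{K/\epsilon,\ \sqrt{k\min(k,L)}/\epsilon^2\}$ |
| No Ritz value decreases | $\frac\pi2k(m-k)$ | $\min\{km/\epsilon,\ k/\epsilon^2\}$ |

The second row bounds exact LMSVD with any memory. It also bounds unpreconditioned LOBPCG [8] and every other method that extracts the leading Ritz vectors from a space containing $B$ times its previous block.

The rows separate in very small dimensions. With $m=O(\log(1/\epsilon))$, inexact LMSVD can take order $\epsilon^{-2}$ iterations. On all matrices of that size, SSI and exact LMSVD take $O(\epsilon^{-1}\log^2(1/\epsilon))$.

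Several ideas are borrowed. Integrating the reciprocal of the smallest gradient norm over level sets is the talweg method [3, 6]. For one vector between two adjacent eigenvalues, Knyazev and Neymeyr [10] compared gradient paths with circular arcs in this way. Transferring single-vector estimates to Ritz values by the minimax principle is classical; see [9]. We apply these ideas to discrete steps across the whole spectrum, without loss in the constants, and construct matching runs.

### 1.2 Organization

Section 2 defines the algorithms and states the theorems. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses practical consequences, and section 6 concludes.

### 1.3 Notations

We take $B=\mathbf{diag}(\lambda_1,\dots,\lambda_m)$ with $0\le\lambda_a\le1$, in no particular order. Rescaling to $\|B\|_2=1$ preserves the iterates and can only increase residuals, so this does not change any supremum.

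For a $k$-dimensional subspace $\mathcal X$ with orthonormal basis $X$, the Ritz values $\theta_1(\mathcal X)\ge\dots\ge\theta_k(\mathcal X)$ are the eigenvalues of $X^{\mathrm T}BX$. Their sum is $\Phi(\mathcal X)$, and

$$\rho(\mathcal X)=\|(I-XX^{\mathrm T})BX\|_{\mathrm F}.$$

For a set $J$ of $k$ indices, let $\mathcal E_J=\mathbf{span}\{e_a:a\in J\}$ and $c_J=\sum_{a\in J}\lambda_a$. The letters $c,C$ denote positive absolute constants that may change, and $\asymp$ means equality up to such constants.

## 2 Safeguarded Subspace Iteration

### 2.1 Framework

A *run* is a sequence of $k$-dimensional subspaces $\mathcal X_i,\hat{\mathcal X}_i$, $i\ge0$, with $\mathcal X_{i+1}=B\hat{\mathcal X}_i$. We thus exclude the drops in block size that [14] allows for singular $B$. A run has *tolerance* $\kappa\in[0,1]$ if, for every $i$,

$$\sum_j\big(\theta_j(\mathcal X_i)-\theta_j(\hat{\mathcal X}_i)\big)_+\le\kappa\sum_j\big(\theta_j(\hat{\mathcal X}_i)-\theta_j(\mathcal X_i)\big)_+.\tag{2}$$

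Tolerance one says that $\Phi(\hat{\mathcal X}_i)\ge\Phi(\mathcal X_i)$, which is the SSI+ condition. Runs of tolerance zero are called *Ritz-monotone*.

LMSVD with memory $p$ maximizes $\Phi$ within

$$\mathcal X_i+\mathcal X_{i-1}+\dots+\mathcal X_{i-p}\qquad\text{or}\qquad\mathcal X_i+\hat{\mathcal X}_{i-1}+\dots+\hat{\mathcal X}_{i-p},\tag{3}$$

where negative indices are omitted and the second space is the default. Both spaces contain $\mathcal X_i$, so exact LMSVD is Ritz-monotone by interlacing.

Step $i$ is *plain* if $\hat{\mathcal X}_i=\mathcal X_i$, and is a *jump* otherwise. A run is *confined* if every jump immediately follows a plain step and satisfies $\hat{\mathcal X}_i\subset\mathcal X_i+\mathcal X_{i-1}$. A confined SSI+ run is a run of inexact LMSVD in the sense of [14, section 3.4], for both spaces in (3) and every $p\ge1$.

We write

$$\rho_i=\rho(\hat{\mathcal X}_i),\qquad N_\epsilon=\min\{i:\rho_i\le\epsilon\}.$$

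As in [14, Theorem 3.1], a small residual certifies approximate invariance, not dominance.

### 2.2 Main results

All suprema range over the matrix, the start and the admissible intermediate steps.

**Theorem 2.1.** *Let $1\le k<m$. Over runs of tolerance $\kappa$,*

$$\sup\sum_{i\ge0}\rho_i=\begin{cases}\dfrac\pi2\,k(m-k),&\kappa=0,\\[2mm]\dfrac\pi2\,(K-1),&0<\kappa\le1.\end{cases}$$

*For $\kappa>0$, the supremum over confined runs is the same.*

**Theorem 2.2.** *There is an absolute $\epsilon_0>0$ such that the following hold for $k\le m/2$ and $0<\epsilon\le\epsilon_0$.*

*(a) Over SSI+ runs,*
$$\sup N_\epsilon\asymp\min\Big\{\frac K\epsilon,\ \frac{\sqrt{k\min(k,L)}}{\epsilon^2}\Big\}.$$

*(b) Over Ritz-monotone runs, and also over SSI runs alone,*
$$\sup N_\epsilon\asymp\min\Big\{\frac{km}\epsilon,\ \frac k{\epsilon^2}\Big\}.$$

The order $km/\epsilon$ also occurs when memory is used.

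**Theorem 2.3.** *Let $m\ge3k$. For all sufficiently small $\epsilon$, depending on $m$ and $k$, exact LMSVD with the default space and $p=1$ has $\sup N_\epsilon\asymp km/\epsilon$.*

## 3 Convergence Analysis

### 3.1 Preliminaries

Let $S=\{s_0<\dots<s_d\}$ be a finite set. On $[s_l,s_{l+1}]$ define

$$\tau_S(s)=(s-s_l)(s_{l+1}-s),\qquad\psi_S(s)=\frac{l\pi}2+\arcsin\sqrt{\frac{s-s_l}{s_{l+1}-s_l}}.$$

Both functions are zero if $d=0$. The function $\psi_S$ is absolutely continuous, gains $\pi/2$ across each gap, and has derivative $1/(2\sqrt{\tau_S})$ off $S$.

A random variable $Z$ with values in $S$ satisfies $(Z-s_l)(Z-s_{l+1})\ge0$. Taking expectations gives Temple's inequality [17]:

$$\operatorname{Var}Z\ge\tau_S(\mathbb EZ).\tag{4}$$

We use the sets $\Lambda=\{\lambda_a\}$ and $\Gamma=\{c_J\}$. The latter has at most $K$ elements. Its gaps are at most one, since any nonmaximal $c_J$ can be increased by exchanging one index.

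Give the set $J$ the *weight* $w_J=\det(X_J)^2$, where $X_J$ consists of the rows of $X$ indexed by $J$. The Cauchy–Binet formula gives $\det(X^{\mathrm T}e^{tB}X)=\sum_Jw_Je^{tc_J}$. Thus the weights sum to one, and two logarithmic derivatives at $t=0$ yield

$$\mathbb E\,c_J=\Phi(\mathcal X),\qquad\operatorname{Var}c_J=\rho(\mathcal X)^2.\tag{5}$$

### 3.2 Progress of one multiplication

The upper bounds rest on the following lemma. Inequality (6) is [14, Lemma 3.2] without its dependence on the smallest positive eigenvalue. The other two inequalities control the first power of the residual.

**Lemma 3.1.** *Suppose that $\mathcal X$ and $B\mathcal X$ have dimension $k$. Write $\rho=\rho(\mathcal X)$ and $\theta_j=\theta_j(\mathcal X)$. Then*

$$\rho^2\le\Phi(B\mathcal X)-\Phi(\mathcal X),\tag{6}$$

$$\rho\le\psi_\Gamma(\Phi(B\mathcal X))-\psi_\Gamma(\Phi(\mathcal X)),\tag{7}$$

$$\max\Big\{\rho,\ \arctan\frac\rho{\theta_1}\Big\}\le\sum_{j=1}^k\big[\psi_\Lambda(\theta_j(B\mathcal X))-\psi_\Lambda(\theta_j)\big].\tag{8}$$

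*Proof.* We may assume $B\succ0$. The general case follows by applying the result to $(1-\delta)B+\delta I$ and letting $\delta\to0$.

Split the multiplication into two multiplications by $B^{1/2}$. With $\Theta=X^{\mathrm T}BX$ and $R=BX-X\Theta$, we have $X^{\mathrm T}B^2X=\Theta^2+R^{\mathrm T}R$. Therefore

$$\Phi(B^{1/2}\mathcal X)-\Phi(\mathcal X)=\mathbf{trace}(\Theta^{-1}R^{\mathrm T}R)\ge\rho^2/\theta_1\ge\rho^2.\tag{9}$$

Applying (9) to both half steps proves (6).

*Proof of (7).* Write $\tau=\tau_\Gamma$, $\psi=\psi_\Gamma$ and $T(s)=s+\tau(s)$. Since the gaps are at most one, $T$ is an increasing homeomorphism of each gap. Put $f=\Phi(\mathcal X)$ and $h=\Phi(B^{1/2}\mathcal X)$. By (4), (5) and (9),

$$h\ge T(f),\qquad\Phi(B\mathcal X)\ge T(h).$$

Let $z=T^{-1}(h)\ge f$. For $f\le s\le z$ we have $h-s\ge\tau(s)$, so

$$\sqrt{h-f}-\sqrt{h-z}=\int_f^z\frac{ds}{2\sqrt{h-s}}\le\psi(z)-\psi(f).\tag{10}$$

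The points $z,h,T(h)$ lie in one gap $[a,a+g]$. Write them as $a+gu$, $a+gv$, $a+gw$, and put $x=1-gu$ and $y=1-gv$. The definition of $T$ gives

$$w=u(x+g)(y+g),\qquad1-w=(1-u)xy.$$

By the Cauchy–Schwarz inequality,

$$\sin\big(\psi(T(h))-\psi(z)\big)=\sqrt{u(1-u)}\Big(\sqrt{(x+g)(y+g)}-\sqrt{xy}\Big)\ge g\sqrt{u(1-u)}=\sqrt{h-z}.$$

Together with (10), this gives $\rho\le\sqrt{h-f}\le\psi(T(h))-\psi(f)$, which proves (7).

*Proof of (8).* Now write $\tau=\tau_\Lambda$, $\psi=\psi_\Lambda$ and $T(s)=s+\tau(s)/s$. On a gap $[a,b]$ we have $T(s)=a+b-ab/s$, again an increasing homeomorphism. If $x$ has Rayleigh quotient $s$, then $B^{1/2}x$ has Rayleigh quotient at least $T(s)$, by (4). The minimax principle gives

$$h_j:=\theta_j(B^{1/2}\mathcal X)\ge T(\theta_j),\qquad\theta_j(B\mathcal X)\ge T(h_j).$$

Fix $j$ and let $z=T^{-1}(h_j)\ge\theta_j$. Choose a vector $x$ with Rayleigh quotient $z$ in the span of eigenvectors for the two ends of the gap containing $z$. Equality holds in (4), so $B^{1/2}x$ and $Bx$ have Rayleigh quotients $h_j$ and $T(h_j)$. Computing the angle between $x$ and $Bx$ in two ways gives

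$$\arccos\sqrt{z/h_j}=\psi(T(h_j))-\psi(z).$$

For $\theta_j\le s\le z$ we have $\tau(s)\le s(h_j-s)$. Hence, almost everywhere on this interval,

$$-\frac d{ds}\arccos\sqrt{s/h_j}=\frac1{2\sqrt{s(h_j-s)}}\le\psi'(s).$$

Integration yields

$$\varphi_j:=\arccos\sqrt{\theta_j/h_j}\le\psi(\theta_j(B\mathcal X))-\psi(\theta_j).$$

Finally, (9) gives $\rho^2\le\theta_1\sum_j(h_j-\theta_j)$, where $h_j-\theta_j=h_j\sin^2\varphi_j=\theta_j\tan^2\varphi_j$. Thus $\rho\le\sum_j\varphi_j$ and $\rho/\theta_1\le\sum_j\tan\varphi_j$. Subadditivity of $\arctan$ completes the proof. □

### 3.3 Proof of the upper bounds

Along a Ritz-monotone run, (8) telescopes. By interlacing, each $\theta_j$ stays between two eigenvalues that are $m-k$ places apart in the ordered spectrum. Consequently,

$$\sum_i\max\Big\{\rho_i,\ \arctan\frac{\rho_i}{\theta_1(\hat{\mathcal X}_i)}\Big\}\le\frac\pi2k(m-k).\tag{11}$$

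Along any SSI+ run, (6) and (7) telescope to

$$\sum_i\rho_i^2\le k-\Phi(\mathcal X_0),\qquad\sum_i\rho_i\le\frac\pi2(K-1).\tag{12}$$

This proves every upper bound in section 2.2 except $N_\epsilon\le C\sqrt{kL}/\epsilon^2$.

Let $\bar c$ be the average of the $K$ numbers $c_J$. Hoeffding's inequality for sampling without replacement [7] says that at most $2Ke^{-2t^2/k}$ of them lie outside $W=[\bar c-t,\bar c+t]$. The total increase of $\psi_\Gamma$ outside $W$ is therefore at most $\pi Ke^{-2t^2/k}$.

The intervals $[\Phi(\hat{\mathcal X}_i),\Phi(\mathcal X_{i+1})]$ have disjoint interiors. If $\rho_i>\epsilon$, the interval has length above $\epsilon^2$, and $\psi_\Gamma$ gains more than $\epsilon$ on it. At most two intervals straddle an end of $W$. Thus

$$N_\epsilon\le\frac{2t}{\epsilon^2}+2+\frac{\pi Ke^{-2t^2/k}}\epsilon.$$

Take $t=\sqrt{kL}$ and use $Ke^{-2L}\le\sqrt k/\epsilon$ and $L\ge\log2$. □

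## 4 Worst-Case Runs

### 4.1 A building block

Let $a\in J$, $b\notin J$ and $g=\lambda_b-\lambda_a>0$, with $B\succ0$. The *leg* $(J,a,b)$ is the curve

$$\mathcal A(\alpha)=\mathbf{span}\big(\{e_j:j\in J\setminus\{a\}\}\cup\{\cos\alpha\,e_a+\sin\alpha\,e_b\}\big),\qquad0\le\alpha\le\pi/2.$$

On it,

$$\Phi=c_J+g\sin^2\alpha,\qquad\rho=g\sin\alpha\cos\alpha.$$

Moreover, $B\mathcal A(\alpha)=\mathcal A(\alpha')$ with $\tan\alpha'=(\lambda_b/\lambda_a)\tan\alpha$. It follows that

$$\rho(\mathcal A(\alpha))=(\lambda_a+g\sin^2\alpha)\tan(\alpha'-\alpha)\ge\lambda_a(\alpha'-\alpha).\tag{13}$$

For $\beta<\pi/2$, the subspaces $B^{-n}\mathcal A(\beta)$, $n\ge1$, therefore tend to $\mathcal E_J$, and their residuals sum to at least $\lambda_a\beta$.

### 4.2 The lower bounds in Theorem 2.1

The first lemma shows that a jump can be prepared in advance, so that the stored blocks contain its target. A subspace has *full support* if it is orthogonal to no $e_j$.

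**Lemma 4.1.** *Let $B\succ0$ have simple eigenvalues. Fix a leg $(J,a,b)$, an angle $0<\alpha<\pi/2$, and a set $J'$ of $k$ indices containing $b$. If subspaces $\mathcal Y$ of full support tend to $\mathcal E_{J'}$, then there are subspaces $\mathcal X$ of full support, tending to $\mathcal A(\alpha)$, such that $\mathcal Y\subset\mathcal X+B\mathcal X$.*

*Proof.* Vectors without zero entries are dense in $\mathcal Y$. Choose a basis $\{y_j:j\in J\}$ of such vectors with $y_a\to e_b$, and put $x_j=(B-\sigma_jI)^{-1}y_j$.

For $j\ne a$, take $\sigma_j\ne\lambda_j$ so close to $\lambda_j$ that the line through $x_j$ tends to the line through $e_j$. For $j=a$, take

$$\sigma_a=\lambda_a-g\,(e_a^{\mathrm T}y_a)\tan\alpha.$$

Then $gx_a\to\cot\alpha\,e_a+e_b$. The span $\mathcal X$ of the $x_j$ has full support and tends to $\mathcal A(\alpha)$. Each $y_j=(B-\sigma_jI)x_j$ lies in $\mathcal X+B\mathcal X$. □

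Fix a small $\eta>0$, put $\beta=\pi/2-\eta$, and take

$$\lambda_a=1-\eta+\eta M^{a-m},\qquad a=1,\dots,m,$$

with $M\ge2$ large. Write $\gamma=(1-\eta)(\beta-\eta)$.

*The case $\kappa>0$.* Order all index sets $J_0,\dots,J_{K-1}$ by increasing $c_J$. For consecutive sets $J,J'$, the largest index $b$ in their symmetric difference belongs to $J'$. Choose any $a\in J\setminus J'$ and consider the leg $(J,a,b)$. Its gap satisfies $g\ge\eta M^{b-m}/2$.

Compare the Ritz values of $\mathcal A(\beta)$ with those of $\mathcal E_{J'}$. Those above $\lambda_b$ agree. For large $M$, the next one increases from $\lambda_b-g\cos^2\beta$ to $\lambda_b$. All the others lie in $[1-\eta,\lambda_{b-1}]$, so their total decrease is at most $k\eta M^{b-1-m}$.

The ratio of loss to gain is thus at most $2k/(M\cos^2\beta)$. Fix $M$ so large that each of these jumps satisfies (2) strictly.

We prove the following by downward induction on $s$:

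*Every neighborhood of $\mathcal E_{J_s}$ contains the start of a confined run of tolerance $\kappa$ with total residual at least $(K-1-s)\gamma$. The start has full support, and the first two steps are plain.*

For $s=K-1$, use SSI. For the inductive step, take the leg belonging to $J_s,J_{s+1}$ and an open neighborhood of $\mathcal E_{J_s}$. By (13), there is $n\ge1$ such that $B^{-n-1}\mathcal A(\beta)$ lies in this neighborhood and

$$\sum_{l=1}^{n+1}\rho\big(B^{-l}\mathcal A(\beta)\big)>\gamma.$$

Let $\mathcal Y\to\mathcal E_{J_{s+1}}$ through starts given by the induction hypothesis. Lemma 4.1 supplies $\mathcal X\to B^{-1}\mathcal A(\beta)$ with $\mathcal Y\subset\mathcal X+B\mathcal X$.

Start at $B^{-n}\mathcal X$ and make steps $0,\dots,n$ plain. Then jump from $\mathcal X_{n+1}=B\mathcal X$ to $\mathcal Y$, and continue with the run from $\mathcal Y$. This run is confined. By continuity, it has the other required properties once $\mathcal Y$ is close enough to $\mathcal E_{J_{s+1}}$.

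Taking $s=0$ and then $\eta\to0$ gives $\frac\pi2(K-1)$.

*The case $\kappa=0$.* Pass from $\{1,\dots,k\}$ to $\{m-k+1,\dots,m\}$ by $k(m-k)$ replacements of an index $a$ by $a+1$. The corresponding legs join end to end, and all Ritz values are nondecreasing along them. On each leg, iterate from $B^{-n}\mathcal A(\beta)$ to $\mathcal A(\beta)$, with $n$ large, and then jump to the next leg. The total residual is at least $k(m-k)\gamma$. Let $\eta\to0$. □

### 4.3 The lower bound in Theorem 2.2(a)

Put $g=4\epsilon$ and suppose that all eigenvalues are at least $1/4$. On a leg with gap $g$, the residual exceeds $\epsilon$ while $1/2\le\tan\alpha\le2$. Each multiplication increases $\tan\alpha$ by a factor of at most $1+16\epsilon$, and $\Phi$ stays in $(c_J,c_J+g)$.

If there are $n$ such legs whose values $c_J$ are more than $g$ apart, an SSI+ run can visit them in increasing order. This gives

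$$N_\epsilon\ge\frac n{16\epsilon}.\tag{14}$$

**Example 4.1.** Let $m=2k$ and $g=2^{-k}$. Take the eigenvalue pairs $(\frac12,\frac12+2^jg)$, $0\le j<k$, with one column in each corresponding plane. Column zero follows a leg, while the other columns count in binary. There are $2^{k-1}$ legs spaced $2g$ apart, so $N_\epsilon\ge1/(128\epsilon^2)$.

Tilt the idle columns slightly within their planes. The strict inequalities persist, and $\mathcal X+B\mathcal X=\mathbb R^m$ throughout, so the run is confined. In contrast, (11) gives $N_\epsilon\le\pi k^2/(2\epsilon)$ for SSI and exact LMSVD on every matrix of this size.

For general parameters we use a random spectrum. By (14), it suffices to obtain $n\ge c\min\{K,\sqrt{k\min(k,L)}/\epsilon\}$.

*Step 1: the spectrum.* Reserve $s=\lceil m/(8k)\rceil$ pairs of indices, each with a lower and an upper member. Split the remaining indices into a low group and a high group, with sizes $n_0,n_1$ differing by at most one. Both sizes are at least $k'=k-1$.

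Let the $U_a$ be independent and uniform on $[0,1]$. Set $\lambda_a=(1+U_a)/4$ for low indices and lower members, and $\lambda_a=(2+U_a)/4$ for high indices. Give each upper member its partner's eigenvalue plus $g$.

Call $J$ *active* if it consists of one lower member and $k'$ unpaired indices. Each active set starts a leg with gap $g$. Their number is

$$s\binom{m-2s}{k-1}=\frac{sk}mK\prod_{l=1}^{2s-1}\Big(1-\frac{k-1}{m-l}\Big)\ge\frac K{32}.$$

Indeed, the product is at least $1/2$ if $s=1$. Otherwise $m>8k$ and $2s\le m/(2k)$, so it is at least $(1-2k/m)^{m/(2k)}\ge1/4$.

*Step 2: a window of well-populated levels.* The number of active sets with $j$ high indices is $K_j=s\binom{n_1}j\binom{n_0}{k'-j}$. Suppose first that $k$ exceeds a large absolute constant $k_0$.

For a uniform active set, $j$ is hypergeometric, with mean $k'/2+O(1)$ and variance at most $k$. By Chebyshev's inequality, some $j$ within $3\sqrt k$ of $k'/2$ has $K_j\ge cK/\sqrt k$. On $[k'/4,3k'/4]$,

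$$\Big|\log\frac{K_{j+1}}{K_j}\Big|=\Big|\log\frac{(k'-j)(n_1-j)}{(j+1)(n_0-k'+j+1)}\Big|\le C\,\frac{|j-k'/2|+1}k.$$

Hence $K_j\ge cKk^{-1/2}\exp(-C(j-k'/2)^2/k)$ on that range.

Take the $\ell=\lceil c_1\sqrt{k\min(k,L)}\rceil$ integers nearest to $k'/2$, with $c_1$ a small absolute constant. Throughout this window,

$$K_j\ge\frac{cKe^{-L}}{\sqrt k}=\frac{cK}{2\sqrt k+K\epsilon}.\tag{15}$$

For $k\le k_0$, take $\ell=1$ and the $j$ that maximizes $K_j$. Then (15) still holds. In both cases $\ell\asymp\sqrt{k\min(k,L)}$, and in particular $\ell\ge c\sqrt k$.

*Step 3: collisions.* Choose $j$ uniformly in the window, and then a uniform active set $J$ with $j$ high indices. Let $(j',J')$ be an independent copy. By (15),

$$\mathbb P(J=J')\le C(1/K+\epsilon/\ell).$$

Given $J\ne J'$, put $d=|J\setminus J'|$. Then $4(c_J-c_{J'})=j-j'+W_d$, where $W_d$ is a sum of $d$ independent differences of uniform variables.

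The density of $W_d$ is at most $C/\sqrt d$, by Fourier inversion. It is symmetric and unimodal with variance $d/6$, so Chebyshev's inequality also bounds it at $x$ by $Cd/|x|^3$. Since $d\le k$,

$$\mathbb P\big(|c_J-c_{J'}|\le g\ \big|\ J,J'\big)\le\frac{C\epsilon}{\sqrt d\,\big(1+(j-j')^2/k\big)}.$$

For $k>k_0$, condition on $J$ and $j'$. The variable $d$ is a sum of three independent hypergeometric variables, with mean at least $k'/4$ and variance at most $k$. Thus $\mathbb P(d\le k'/8)\le C/k$, and the conditional expectation of $d^{-1/2}\mathbf 1_{d\ge1}$ is at most $C/\sqrt k$. For $k\le k_0$ this last bound is trivial.

Averaging over $j'$ and using $\sum_{t\in\mathbb Z}(1+t^2/k)^{-1}\le C\sqrt k$, we obtain

$$\mathbb P(|c_J-c_{J'}|\le g)\le C(1/K+\epsilon/\ell).\tag{16}$$

*Step 4: selection.* Fix a spectrum for which (16) holds conditionally. Cover the active values greedily by intervals of length $g$, each beginning at the smallest uncovered value. If $n$ intervals are used, two independent samples fall in the same interval with probability at least $1/n$. Hence $n\ge c\min\{K,\ell/\epsilon\}$. The left endpoints are active values more than $g$ apart, so (14) applies. □

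### 4.4 The lower bound in Theorem 2.2(b)

SSI cannot jump, so its whole itinerary must be encoded in the start. We use a product of elementary matrices, a parametrization familiar from total positivity and Toda flows [11].

**Lemma 4.2.** *There is an absolute $c_0>0$ with the following property. For $k\le m/2$ and an integer $1\le r\le m-1$, there are a diagonal matrix $H$ with integer entries in $[-r,0]$, an integer $D\ge rk/2$, and a $k$-dimensional subspace $\mathcal Y$ such that, for every $t\in[0,D]$, the subspace $e^{2tH}\mathcal Y$ gives weight at least $c_0$ to each of two index sets. These sets differ by one exchange $a\to b$ with $H_{bb}=H_{aa}+1$.*

*Proof.* Let the diagonal of $H$ rise from $-r$ to $0$ by unit jumps at $r$ of its $m-1$ positions. Call $\sum_{a\in J}H_{aa}$ the level of $J$, and let $D$ be the difference between the extreme levels. A jump at position $l$ contributes $\min(k,l,m-l)$ to $D$. These numbers sum to $k(m-k)$, so the best $r$ positions give $D\ge rk/2$.

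If $J$ is not at the top level, some exchange raises its level by exactly one. To see this, take a smallest positive exchange; an index with an intermediate entry would give a smaller one. We obtain a chain $J_0,\dots,J_D$ with unit exchanges $a_s\to b_s$. Put

$$\mathcal Y=G_D\cdots G_1\mathcal E_{J_0},\qquad G_s=I+e^{-2s}e_{b_s}e_{a_s}^{\mathrm T}.$$

Applying $e^{2tH}$ replaces each coefficient $e^{-2s}$ by $e^{2(t-s)}$. Expand the resulting vector of $k\times k$ minors in these coefficients. A subset $S\subset\{1,\dots,D\}$ contributes $\prod_{s\in S}e^{2(t-s)}$ times either zero or a signed coordinate vector lying $|S|$ levels above $J_0$.

The subset $\{1,\dots,d\}$ contributes $\pm\gamma_d$ to coordinate $J_d$, where

$$\gamma_d=e^{u^2-(d-u)^2},\qquad u=t-\tfrac12.$$

By the generating function for partitions, the other subsets of size $d$ have total coefficient at most

$$\gamma_d\Big(\prod_{j\ge1}(1-e^{-2j})^{-1}-1\Big)\le\gamma_d/5.$$

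The vector thus has norm at most $Ce^{u^2}$, and its coordinate $J_d$ has modulus at least $4\gamma_d/5$. Choose $0\le d<D$ with $d\le t\le d+1$, and use $J_d$ and $J_{d+1}$. □

Take $g=3\epsilon/c_0$, $r=\min\{m-1,\lfloor1/g\rfloor\}$ and $B=e^{gH}$, and start SSI at $\mathcal Y$. Consecutive distinct eigenvalues differ by at least $g/e$. By (5), $\rho^2\ge w_Jw_{J'}(c_J-c_{J'})^2$ for any two index sets. Hence $\rho_i\ge c_0g/e>\epsilon$ for all $i\le2D/g$, and

$$N_\epsilon\ge rk/g\ge c\min\{km/\epsilon,\ k/\epsilon^2\}.\qquad\square$$

### 4.5 The lower bound in Theorem 2.3

Here $\hat{\mathcal X}_{i+1}$ is the leading Ritz subspace in $\mathcal S_i=\hat{\mathcal X}_i+B\hat{\mathcal X}_i$. We add $k$ null directions that force the method to zigzag along a slow path. The zigzag persists by a block form of Akaike's monotonicity argument [1].

Apply Lemma 4.2 in dimension $m-k$ with $r=m-k-1$, so that $D\ge km/6$. Put $F(Y)=HY-YY^{\mathrm T}HY$. The solution of $\dot Y=2F(Y)$ from an orthonormal basis of $\mathcal Y$ is an orthonormal basis of $e^{2tH}\mathcal Y$. By (5) applied to $H$, it satisfies $\|F(Y(t))\|_{\mathrm F}\ge c_0$ on $[0,D]$.

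Since $H$ has simple spectrum and order at least $2k$, the matrix $[Y,HY]$ generically has rank $2k$. After a small perturbation, we may therefore assume that $F_0=F(Y(0))$ has rank $k$ and that $\|F(Y(t))\|_{\mathrm F}\ge c_0/2$ on $[0,D]$. With $G=(F_0^{\mathrm T}F_0)^{1/2}$ and small $s>0$, take

$$B=\begin{pmatrix}I+sH&0\\0&0_k\end{pmatrix},\qquad\mathcal X_0=\mathbf{range}\begin{pmatrix}Y(0)\\sG\end{pmatrix}.$$

Constants in $O(\cdot)$ may depend on these fixed choices, but not on $s$ or $i$.

Let $X_i=\binom{Y_i}{Z_i}$ be an orthonormal basis of $\hat{\mathcal X}_i$, with $\Theta_i=X_i^{\mathrm T}BX_i$. Monotonicity of the Ritz values gives $\Theta_i=I+O(s)$, and hence $Z_i^{\mathrm T}Z_i=O(s)$. Also, $\sum_i\rho_i^2=O(s)$ by (12). The residual matrix is

$$R_i=\begin{pmatrix}sF(Y_i)+Y_iZ_i^{\mathrm T}Z_i\\-Z_i\Theta_i\end{pmatrix}.\tag{17}$$

Let $Q_i$ be an orthonormal basis of $\mathbf{range}(R_i)$, and let $P_i$ be the orthogonal projector onto $\mathcal S_i$. Let $\beta_i$ be the smallest singular value of $V_i=(I-P_i)BQ_i$. Initially,

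$$Q_0=2^{-1/2}\binom{F_0G^{-1}}{-I}+O(s),\qquad\beta_0=\tfrac12+O(s).$$

Galerkin orthogonality gives $R_{i+1}=V_iQ_i^{\mathrm T}X_{i+1}$. In particular, $R_{i+1}\ne0$ if $R_i\ne0$ and $\beta_i>0$, since $\Phi$ then increases strictly. For a unit vector $u\in\mathbf{range}(R_{i+1})$,

$$\|P_iBu\|\ge\|V_i^{\mathrm T}u\|\ge\beta_i.$$

The orthogonal complement of $\hat{\mathcal X}_{i+1}$ in $\mathcal S_i$ is orthogonal to $\mathcal S_{i+1}$. Thus

$$\|(I-P_{i+1})Bu\|^2\ge\|P_iBu\|^2-\|R_{i+1}^{\mathrm T}u\|^2.$$

It follows that $\beta_{i+1}^2\ge\beta_i^2-\rho_{i+1}^2$, so $\beta_i^2\ge\frac14-O(s)$ for all $i$.

For a unit $u\in\mathbf{range}(R_i)$, put $q=u^{\mathrm T}Bu$. Then $\beta_i^2\le\|Bu\|^2-q^2\le q-q^2$, which forces

$$Q_i^{\mathrm T}BQ_i=\tfrac12I+O(\sqrt s).$$

The upper block of every such $u$ therefore has norm at least $1/2$. The upper block of (17) is $O(s)$, so $R_i=O(s)$ and then $Z_i=O(s)$.

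The compression of $B$ to $\mathcal S_i$ is now

$$\begin{pmatrix}I+O(s)&R_i^{\mathrm T}Q_i\\Q_i^{\mathrm T}R_i&\frac12I+O(\sqrt s)\end{pmatrix}.$$

Its leading invariant subspace is the graph of $2Q_i^{\mathrm T}R_i+O(s^{3/2})$. We can thus choose bases with $X_{i+1}=X_i+2R_i+O(s^{3/2})$, and so

$$Y_{i+1}=Y_i+2sF(Y_i)+O(s^{3/2}).$$

The discrete Gronwall inequality gives $Y_i=Y(is)+O(\sqrt s)$ for $i\le D/s$. By (17), $\rho_i\ge c_0s/3$ on this range when $s$ is small. Taking $s=4\epsilon/c_0$ yields $N_\epsilon\ge c_0km/(24\epsilon)$. □

## 5 Practical Issues

**Choice of safeguard.** An inexact subproblem solver can retain the guarantee (11). It need only compare the ordered Ritz values of its candidate with those of $\mathcal X_i$, and keep $\mathcal X_i$ if any has decreased. LMSVD stores the necessary products with $A^{\mathrm T}$, so this check requires no further multiplication by $A$. Theorem 2.1 shows that it cannot be relaxed to any positive tolerance in (2) while keeping the constant $\frac\pi2k(m-k)$, whenever $2\le k\le m-2$.

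**Stopping rule.** The residual test [14, (41)] is scaled by the largest current Ritz value rather than by $\|B\|_2$. It is passed whenever $\rho_i<\epsilon\,\theta_1(\hat{\mathcal X}_i)$. By (11), exact LMSVD fails this test at most

$$\frac{\pi k(m-k)}{2\arctan\epsilon}$$

times in its entire run, where $k$ includes guard vectors. Adaptive memory and the column deletions of [14] do not affect this bound, because they retain the current block.

## 6 Conclusions

Trace monotonicity drives the residuals to zero, but it allows a run to accumulate nearly $\pi/2$ of residual between every two consecutive critical values of (1). Monotonicity of each Ritz value reduces the number of such contributions from $\binom mk-1$ to $k(m-k)$. For $k\le m/2$ and small $\epsilon$, it also restores the worst-case iteration order of SSI.

Two questions remain open here. For exact LMSVD with memory, we prove a matching lower bound only for the default space with $p=1$, under the assumptions of Theorem 2.3; longer memories may have a better worst case. For $0<\kappa<1$, we determine the total residual but not the order of the stopping time.
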